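# Clearing Combinatorial Exchanges with Fewer Partial Bids than Items: The Optimal Inventory Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari, Sandholm, and Suri showed that a combinatorial exchange with $k$ items reaches its maximum surplus with $k$ partial bids and its maximum trade volume with $k+1$. When supply must equal demand, fewer than $k$ partial bids may permit no trade at all. We study how much inventory a market maker needs in order to go below this threshold. Suppose that no bid contains more than $\Delta$ units of any one item, and that both $d$ and $k/d$ are large. We show that either optimum can be reached with only $k-d$ partial bids, while supply and demand differ by at most $(1+o(1))\sqrt{\pi d/32}\,\Delta$ units per item. For any fixed accuracy, the matching is found in deterministic polynomial time. Earlier rounding theorems lose an additional factor of up to $\sqrt{\log (k/d)}$. The constant $\sqrt{\pi/32}\approx0.313$ cannot be lowered: we give a matching lower bound when $k\equiv3\pmod 4$ is prime and $d=k^{o(1)}$. For XOR-bids, when a bidder may be served a mixture of his alternatives, the corresponding optimal constant is $\sqrt{\pi/8}$.

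## Introduction

Markets for electricity, freight, and industrial supplies involve goods that are worth more together than apart. A combinatorial exchange serves such a market by taking buy and sell bids on whole bundles. If every bid is all-or-nothing, choosing the winners is NP-Complete (Rothkopf, Pekeč, & Harstad 1998). Kothari, Sandholm, and Suri observed that a few exceptions remove the difficulty. With $k$ items, a vertex of the linear relaxation has at most $k$ partial bids when surplus is maximized, and at most $k+1$ when volume is. They also exhibited an exchange that cannot trade with fewer than $k$. Any general improvement must therefore tolerate some mismatch between supply and demand.

Two lines of work bound this mismatch. The first starts from the Shapley–Folkman lemma (Starr 1969), the geometric form of the vertex argument. Kerdreux, Colin, and d'Aspremont (2017) trade fractional terms for constraint violation by sampling, and their bound in the maximum norm carries a factor $\sqrt{\log k}$.

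The second is discrepancy theory. Suppose all quantities are at most $\Delta$. Rounding $d$ of the partial bids by the theorems of Spencer (1985) and Lovász, Spencer, and Vesztergombi (1986) leaves a mismatch of

$$O\Big(\Delta\min\big\{d,\sqrt{d\log(2k/d)}\big\}\Big).\tag{1}$$

This is the best earlier bound in terms of $k,d,\Delta$ that we know. The recent proof of the Komlós conjecture (Guo, Fang, & Lu 2026) bounds the mismatch in terms of the Euclidean length of a bundle, which can be $\Delta\sqrt k$. The constant in Spencer's theorem for square matrices has recently been brought below 3 (Reis & Song 2026), but its true value is unknown.

### Partial Bids vs. Inventory

A market maker who keeps a stock of each item can cover a small shortage and absorb a small excess. We call the largest mismatch over all items the *imbalance*. It measures the stock required. Bound (1) chooses $d$ bids in advance and leaves the rest alone. We choose them adaptively, and we readjust the remaining partial bids to cancel part of the error.

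### Clearing Objectives

The *surplus* is what buyers pay minus what sellers receive. The *trade volume* is the number of units bought. Let $P^*$ be the maximum surplus, and $V^*$ the maximum volume subject to non-negative surplus, when supply equals demand and every bid may be partial. Our rounding preserves both surplus and volume exactly. It also leaves the value of the stock unchanged at any reference prices fixed in advance, so the surplus does not come from selling off inventory.

### Our Results

We show that $P^*$, or $V^*$, is attainable with $k-d$ partial bids and imbalance at most $(1+\varepsilon)\sqrt{\pi d/32}\,\Delta$, provided that $d$ and $k/d$ exceed a constant depending on $\varepsilon$. Outside this range, (1) is already $O(\Delta\sqrt d)$.

We then show that the constant is optimal. For primes $k\equiv3\pmod4$, the upper bound is asymptotically attained whenever $d\to\infty$ and $d=k^{o(1)}$. For these primes and all $d\le k$, we prove a lower bound of $(1/4-o(1))\Delta\sqrt d$.

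The upper bound follows from a rounding theorem for arbitrary polytopes, which also covers XOR-bids. For the cube, it says that every $A\in[-1,1]^{k\times k}$ admits a vector $z\in[-1,1]^k$ with at least $d$ coordinates equal to $\pm1$ and $\|Az\|_\infty\le(1+o(1))\sqrt{\pi d/2}$, as $d$ and $k/d$ grow.

## Multi-Item Exchanges

Bid $i$ has a bundle $q_i\in[0,\Delta]^k$, a price $p_i$, and a sign $e_i$, which is $+1$ for a buyer and $-1$ for a seller. A *matching* is a vector $x\in[0,1]^n$, and bid $i$ is *partial* if $0<x_i<1$. The surplus is $\sum_ie_ip_ix_i$, the excess demand is $\mathrm{ex}(x)=\sum_ie_iq_ix_i$, and the imbalance is $\|\mathrm{ex}(x)\|_\infty$. Inputs to algorithms are rational, and polytopes are given by inequalities.

Our main tool is the following theorem, proved in the next section.

**Theorem 1** *For every $\varepsilon>0$ there is a $C$ such that the following holds whenever $d\ge C$ and $k\ge Cd$. Let $A\in[-1,1]^{k\times k}$. Let $Q\subset\mathbb R^k$ be a polytope containing $0$, on which each coordinate ranges over an interval of length at most $2$. Then some face of $Q$ of dimension at most $k-d$ contains a point $z$ with*
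$$\|Az\|_\infty\le(1+\varepsilon)\sqrt{\pi d/2}.$$
*For fixed $\varepsilon$, such a point can be found in deterministic polynomial time.*

To apply it, take a matching $x^*$ and reference prices $\lambda\in\mathbb R^k$. The matchings with the same excess demand, surplus, and volume as $x^*$ are cut out of the cube by $k+2$ equations. As in Kothari, Sandholm, and Suri, a vertex $x'$ of this set has at most $k+2$ partial bids. We change only those bids, writing $x_i=x_i'+z_i/2$.

Define $Q$ by the bounds $0\le x_i\le1$ and five homogeneous equations in $z$. Four of them preserve the surplus, the units bought, the units sold, and $\langle\lambda,\mathrm{ex}(x)\rangle$. The fifth is $\sum_ie_iz_i=0$. Let $A$ have columns $e_i(2q_i/\Delta-\mathbf 1)\in[-1,1]^k$. By the fifth equation,
$$\mathrm{ex}(x)-\mathrm{ex}(x^*)=\tfrac{\Delta}{4}Az .$$

Pad $A$ and $z$ with zeros to dimension $k+2$, and apply Theorem 1 with $d+7$ in place of $d$. The resulting $z$ lies on a face of dimension at most $k-d-5$. If $f$ bids remain partial, then $z$ can move both ways within $Q$ along a subspace of dimension at least $f-5$. Hence $f\le k-d$. After adjusting $\varepsilon$ and $C$, we have our main result.

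**Theorem 2** *For every $\varepsilon>0$ there is a $C$ such that the following holds whenever $d\ge C$ and $k\ge Cd$. Consider an exchange with $k$ items and bundles in $[0,\Delta]^k$, a matching $x^*$, and reference prices $\lambda$. There is a matching $x$ with at most $k-d$ partial bids such that*
$$\|\mathrm{ex}(x)-\mathrm{ex}(x^*)\|_\infty\le(1+\varepsilon)\sqrt{\pi d/32}\;\Delta .$$
*It has the same surplus, units bought, units sold, and $\lambda$-value of excess demand as $x^*$. For fixed $\varepsilon$, it can be found in deterministic polynomial time. In particular, each of $P^*$ and $V^*$ is attainable with $k-d$ partial bids and this imbalance.*

Under free disposal, the market maker can give up revenue instead of holding stock. Suppose the surplus optimum trades at least $T$ units of each item, and that $\delta=(1+\varepsilon)\sqrt{\pi d/32}\,\Delta/T\le1$. Scale the buyers by $1-\delta$ and then apply Theorem 2. No item is short, and the surplus falls by a $\delta$ fraction of the revenue.

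We now show that the constant cannot be improved. The example uses the matrices of Paley (1933). The first estimate follows the Hadamard argument of Olson and Spencer (1978), and the second uses the moment method of Davenport and Erdős (1952).

**Theorem 3** *For each prime $k\equiv3\pmod4$ there is an exchange with $k$ items and bundles in $[0,\Delta]^k$ with the following property. Let $1\le d\le k$. Every matching with at most $k-d$ partial bids, and with surplus at least $P^*$ or volume at least $V^*$, has imbalance at least $\Delta\sqrt d/(4+12/\sqrt k)$. If $d\to\infty$ and $d=k^{o(1)}$, its imbalance is at least $(1-o(1))\sqrt{\pi d/32}\,\Delta$.*

PROOF. Let $\chi$ be the quadratic character modulo $k$. Put $H_{ji}=\chi(j-i)$ for $j\ne i$, and $H_{ii}=-1$. This matrix satisfies
$$H\mathbf 1=H^{\mathsf T}\mathbf 1=-\mathbf 1,\qquad H^{\mathsf T}H=(k+1)I-\mathbf 1\mathbf 1^{\mathsf T}.$$
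There are $k$ buyers. Buyer $i$ offers price 1 for a bundle with $\Delta(1+H_{ji})/2$ units of each item $j$. There are $(k-1)/2$ sellers, each offering $\Delta/2$ units of every item at price 0. Serving every buyer by one half exhausts the supply exactly. Thus either objective forces $\sum_ix_i\ge k/2$, where the sum is over buyers.

Write $z_i=x_i-1/2$ for the buyers, and $t=(\Delta/2)\sum_iz_i\ge0$. The excess demand is $u=(\Delta/2)Hz+c\mathbf 1$, where $c-t\ge0$ is the unaccepted supply per item. Summing coordinates gives $k\|u\|_\infty\ge kc-t\ge(k-1)c$. So $0\le t+c\le3\|u\|_\infty$. Also,
$$\tfrac\Delta2(k+1)z=H^{\mathsf T}u+(t+c)\mathbf 1 .$$
At least $d$ buyers have $z_i=\pm1/2$. Let $\xi_i=2z_i$ for $d$ of them, and $\xi_i=0$ otherwise. Taking the inner product with $\xi$ gives
$$\tfrac\Delta4(k+1)d\le\|u\|_\infty\big(\|H\xi\|_1+3d\big).\tag{2}$$
The first claim follows from $\|H\xi\|_1\le\sqrt k\,\|H\xi\|_2\le(k+1)\sqrt d$.

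For the second, let $Z=d^{-1/2}\sum_i\xi_i\chi(j-i)$, with $j$ uniform modulo $k$. Weil's bound (1948) states that $|\sum_j\chi(f(j))|\le(r-1)\sqrt k$ for every monic $f$ of degree $r$ that is not a square. Expand $\mathbb EZ^r$. A tuple in which every index occurs an even number of times contributes $d^{-r/2}(1-O(r/k))$. Weil's bound covers all other tuples.

So $\mathbb EZ^r$ is within $O(rd^{r/2}/\sqrt k)$ of the $r$th moment of a normalized sum of $d$ independent signs. For each fixed $r$, this error tends to zero. Hence $Z$ tends in distribution to a standard Gaussian, along any sequence of choices of $\xi$. Its second moment is bounded, so $\mathbb E|Z|\to\sqrt{2/\pi}$. Therefore
$$\|H\xi\|_1\le k\sqrt d\,\mathbb E|Z|+d=(1+o(1))\,k\sqrt{2d/\pi},\tag{3}$$
and (2) completes the proof. □

## Rounding to a Face

This section proves Theorem 1. We descend through the faces of the polytope while keeping a concave potential as large as possible. Walks through faces are standard in algorithmic discrepancy (Lovett & Meka 2015), as are potentials that guide them (Pesenti & Vladu 2023). Our potential is built from the Gaussian isoperimetric profile, familiar from the inequality of Bobkov (1997).

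Fix a rational $0<\varepsilon\le1/10$, and fix $\eta\le\varepsilon^2/100$ with $1/\eta$ a positive integer. Asymptotic notation refers to $\min\{d,k/d\}\to\infty$ with $\varepsilon$ fixed, uniformly in $A$ and $Q$. All lemmas assume that this minimum is large enough.

We may assume that $A$ is invertible. Indeed, $(1-\delta)A+\delta I$ is invertible for one of any $k+1$ values $\delta\in(0,1/(4k)]$, and this replacement changes $\|Az\|_\infty$ by at most 1 on $Q$. Choose a rational $D$ with
$$(1+\varepsilon)^3\le D/\sqrt{\pi d/2}\le(1+\varepsilon)^4 .$$
Then $\frac54\sqrt d\le D\le2\sqrt d$. Let $U=AQ/D$ and $\mathcal B=[-1-2\varepsilon,1+2\varepsilon]^k$. It suffices to find a point of $\mathcal B$ on a face of $U$ of dimension at most $k-d$.

Let $a_i$ be the columns of $A$, and $b_i^{\mathsf T}$ the rows of $DA^{-1}$. Then
$$\sum_ia_ib_i^{\mathsf T}=DI,\tag{4}$$
$$|\langle b_i,u-u'\rangle|\le2\quad\text{for all }u,u'\in U.\tag{5}$$
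If the descent gets stuck, (5) will force the $b_i$ to be small apart from a component of low rank. Identity (4) will show that they cannot be that small.

### The Potential and the Algorithm

**Lemma 1** *There is a polynomial $\psi$ with rational coefficients that has the following properties on $[-2,2]$:*

- *$\psi''<0$, and $\sigma=-1/\psi''$ satisfies $\psi\le\sigma\le1$;*
- *$\psi(0)\ge\sqrt{2/(\pi(1+\varepsilon))}$;*
- *$\psi(t)\le-\eta^{-2}$ whenever $|t|\ge1+\varepsilon$.*

PROOF. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. On $(-1,1)$, the function $f(t)=2\varphi(\Phi^{-1}((1+t)/2))$ satisfies $ff''=-1$ and $f(0)=\sqrt{2/\pi}$, and it tends to 0 at $\pm1$.

For a small $\mu>0$, keep $f$ where $f\ge\mu$, and continue it as a $C^2$ function with second derivative $-1/\mu$. Now $-1/f''=\max\{f,\mu\}<1$, and $f(t)\le\mu-\varepsilon^2/(2\mu)$ for $|t|\ge1+\varepsilon$. Take $\mu$ small and subtract a small positive constant from $f$. All the required inequalities then hold strictly, so they survive a close enough $C^2$ approximation by a rational polynomial. □

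Given weights $\omega\in\{\eta,2\eta,\dots,1\}^k$ with mean $\bar\omega$, define the potential and the allowed loss by
$$\Psi(u)=\frac1k\sum_j\omega_j\psi(u_j),\qquad L(u)=\frac{(1+\varepsilon)^3\bar\omega^2}{2D^2\,\Psi(u)} .$$

**Face-Descent**$(\omega)$

1. Set $G=U$ and $u=0$.
2. While $\dim G>k-d$, do the following:
   - Among all facets $G'$ of $G$ and points $u'\in G'\cap\mathcal B$, find a pair that maximizes $\Psi(u')$ to within $d^{-2}$.
   - If there is no pair, or if $\Psi(u')<\Psi(u)-L(u)$, then *stall*.
   - Otherwise replace $(G,u)$ by $(G',u')$.
3. Output $u$.

**Lemma 2** *Throughout the algorithm, $\Psi(u)\ge\varepsilon\bar\omega$.*

PROOF. We use induction on the moves. While the claim holds, $L(u)=O(1/d)<\Psi(u)$. So the next move keeps $\Psi$ positive and lowers $\Psi^2$ by at most $2\Psi L=(1+\varepsilon)^3\bar\omega^2/D^2$. There are at most $d$ moves, and therefore
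$$\Psi^2\ge\tfrac2\pi\bar\omega^2\big((1+\varepsilon)^{-1}-(1+\varepsilon)^{-3}\big)\ge\varepsilon^2\bar\omega^2.\qquad\square$$

### Splittings

We need a few more constants, all depending only on $\varepsilon$. Choose a rational $\tau\in(0,\varepsilon/2]$ such that $\sigma(t)\le(1+\varepsilon/2)\sigma(t')$ whenever $t,t'\in[-2,2]$ and $|t-t'|\le2\tau$. Put
$$\rho=\frac1{\tau\eta},\quad \kappa=\frac{\eta^4}8,\quad N=\Big\lceil\frac{9\rho^2}{\kappa^2}\Big\rceil,\quad\theta=\frac\kappa{3N},\quad C_0=\frac4{\eta^2\min_{[-2,2]}\sigma}.$$

A *splitting* consists of a set $J$ of at least $(1-3\eta)k$ coordinates and decompositions $b_i|_J=w_i+r_i+s_i$, for $i=1,\dots,k$, such that:

- the $w_i$ span a space of dimension at most $d$;
- $\sum_j|r_{ij}|\le\rho$ for every $i$, and $\sum_i|r_{ij}|\le\rho$ for every $j\in J$;
- $\|s_i\|_2^2\le C_0d/k$ for every $i$.

For $j\in J$, define
$$m_j=\sum_i(|r_{ij}|-\theta)^+,\qquad c_j=\big(1-\tfrac45m_j\big)^+ .$$
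Thus $m_j$ measures the large entries in coordinate $j$. The next lemma shows that where these are scarce, the $s_i$ must account for identity (4). It is a trace argument in the spirit of rank bounds for perturbed identity matrices (Alon 2009). We will use the Schur test: a matrix whose absolute row and column sums are at most $\rho$ has operator norm at most $\rho$.

**Lemma 3** *For every splitting and every nonempty $X\subseteq J$,*
$$|X|\min_{j\in X}c_j\le\frac{\sqrt{|X|}}D\sum_i\big\|s_i|_X\big\|_2+\kappa k .$$

PROOF. Restrict all vectors to $X$, and let $\nu=|X|$. Identity (4) still holds. Write $r_i=r_i'+r_i''$, where $r_i'$ is $r_i$ clipped to $[-\theta,\theta]$. Then $\sum_i|r''_{ij}|=m_j$. Let $R'$ have columns $r'_i$, and set
$$\Gamma=R'R'^{\mathsf T}/\rho^2,\qquad F=(I-\Gamma)^N .$$
We have $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\theta k$, and the absolute row sums of $\Gamma$ are at most 1. On $[0,1]$ we have $(1-t)^N\ge1-Nt$ and $t(1-t)^{2N}\le1/N$. It follows that
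$$0\preceq F\preceq I,\quad\operatorname{tr}F\ge\nu-N\theta k,\quad\|FR'\|_{\rm op}\le\rho/\sqrt N,\quad\|Fa_i\|_\infty\le2^N .$$

Let $P$ be the orthogonal projection onto the span of the $Fw_i$, and let $M=F(I-P)$. Then $P$ has rank at most $d$, and $\langle w_i,Ma_i\rangle=0$. By (4),
$$D\operatorname{tr}M=\sum_i\langle s_i,Ma_i\rangle+\sum_i\langle r_i,Fa_i\rangle-\sum_i\langle r_i',FPa_i\rangle-\sum_i\langle r_i'',FPa_i\rangle .$$
The left side is at least $D(\nu-N\theta k-d)$. We bound the four sums in absolute value.

- The first is at most $\sqrt\nu\sum_i\|s_i\|_2$, since $\|M\|_{\rm op}\le1$.
- The second is at most $2^N\rho k$.
- The third is at most $\|PFR'\|_{\rm F}\,\|A\|_{\rm F}\le\rho k\sqrt{d/N}$.
- For the fourth, let $\ell_j$ be the Euclidean length of row $j$ of $FP$. Then $\sum_j\ell_j^2\le d$, so the sum is at most $\sum_jm_j\ell_j\sqrt\nu\le\nu\sqrt d\max_Xm_j$.

Dividing by $D\ge\frac54\sqrt d$ gives
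$$\nu\Big(1-\tfrac45\max_Xm_j\Big)\le\frac{\sqrt\nu}D\sum_i\|s_i\|_2+k\Big(N\theta+\frac\rho{\sqrt N}+\frac dk+\frac{2^N\rho}D\Big).$$
The last bracket is at most $2\kappa/3+o(1)$. The right side is non-negative, so we may take the positive part on the left. □

The numbers $c_j$ hardly depend on the splitting. This will let us learn suitable weights from a failed run.

**Lemma 4** *Any two splittings, the second marked by $\circ$, satisfy $\sum_{j\in J\cap J^\circ}|c_j-c_j^\circ|=o(k)$.*

PROOF. Restrict to $J\cap J^\circ$, and collect the vectors as columns of matrices. Then
$$R-R^\circ=(W^\circ-W)+(S^\circ-S).$$
Let $P$ be the orthogonal projection onto the range of $W^\circ-W$, which has dimension at most $2d$. We obtain
$$\|R-R^\circ\|_{\rm F}\le\|P(R-R^\circ)\|_{\rm F}+\|(I-P)(S^\circ-S)\|_{\rm F}\le2\rho\sqrt{2d}+2\sqrt{C_0d}.$$
At most $2\rho k/\theta$ positions hold an entry of absolute value above $\theta$ in $R$ or $R^\circ$. Cauchy–Schwarz over these positions gives $\sum_j|m_j-m_j^\circ|=O(\sqrt{kd})=o(k)$. □

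### Analysis of a Stall

Suppose that the algorithm stalls at $(G,u)$. Put $\sigma_j=\sigma(u_j)$, and define two dual norms and a radius:
$$\|v\|^2=\sum_j\frac{\omega_jv_j^2}{\sigma_j},\qquad\|s\|_*^2=\sum_j\frac{\sigma_js_j^2}{\omega_j},\qquad h=\frac{(1+\varepsilon)\bar\omega}D\sqrt{\frac k{\Psi(u)}} .$$
Both norms are within constant factors of the Euclidean norm, and $L(u)=(1+\varepsilon)h^2/(2k)$. Since $\Psi\le1$, we also have $h^2\ge\eta^2k/(4d)\to\infty$.

**Lemma 5** *At a stall there is a splitting such that, for every $i$,*
$$h\|s_i\|_*+(1-\tau)\sum_{j\in J}(|r_{ij}|-\theta)^+\le1+o(1).\tag{6}$$
*Moreover, a splitting (not necessarily this one) can be computed in polynomial time.*

PROOF. Let $J_1=\{j:|u_j|\le1+\varepsilon\}$. Each coordinate outside $J_1$ contributes at most $-1/\eta$ to $k\Psi(u)$, and every coordinate contributes at most 1. Since $\Psi(u)>0$, we get $|J_1|\ge(1-\eta)k$.

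We work in $\mathbb R^{J_1}$, extending vectors by zero. Let $E$ be the space of vectors in $\mathbb R^{J_1}$ that are parallel to $G$ and orthogonal to $\nabla\Psi(u)$. Since $\dim G>k-d$, its complement $E^\perp$ in $\mathbb R^{J_1}$ has dimension at most $d$. Let $P$ be the orthogonal projection onto $E^\perp$, and put
$$J_2=\{j\in J_1:P_{jj}\le\sqrt{d/k}\},\qquad K=\{v\in E:\|v\|_\infty\le\tau,\ \|v\|\le h\}.$$
As $\operatorname{tr}P\le d$, we have $|J_1\setminus J_2|\le\sqrt{dk}\le\eta k$.

*Claim.* Let $v\in K$, and let $T\subseteq J_2$ have at most $1/(\tau\theta)$ elements. Let $y$ be supported on $T$, with $|u_j+v_j+y_j|\le1$ for $j\in T$. Then $u+v+(I-P)y\in G$.

To prove the claim, note that $|y_j|\le3$, so $\|Py\|_2\le3|T|(d/k)^{1/4}=o(1)$. The displacement $x=v+y-Py$ lies in $E$, and $|x_j|\le2\tau$ off $T$. On $T$ we have $|u_j+x_j|\le1+o(1)$. Hence $u+x\in\mathcal B$.

Expand $\Psi(u+x)$ by Taylor's theorem. The linear term vanishes because $x\in E$. The second-order terms from $T$ contribute $O(1)$ to $k\Psi$. By the choice of $\tau$,
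$$k\big(\Psi(u)-\Psi(u+x)\big)\le\tfrac12(1+\tfrac\varepsilon2)(h+o(1))^2+O(1)\le\tfrac12(1+\tfrac{2\varepsilon}3)h^2 .$$
Since $h^2/k=\Omega(1/d)$, both $u$ and $u+x$ have potential at least $\Psi(u)-L(u)+d^{-2}$. By concavity, so does the segment between them. This segment lies in $\mathcal B$ and in the affine hull of $G$. If it left $G$, it would meet a facet of $G$, and the algorithm would not have stalled. This proves the claim.

Now fix $i$, and let $v$ maximize $\langle b_i,v\rangle$ over $K$. The claim with $T=\emptyset$ gives $u\pm v\in G$, so $\langle b_i,v\rangle\le1$ by (5). The set $K$ is the intersection of a subspace and two norm balls. Convex duality therefore gives $b_i|_{J_1}=w_i+r_i+s_i$, with $w_i\in E^\perp$ and
$$\tau\|r_i\|_1+h\|s_i\|_*=\langle b_i,v\rangle\le1 .$$
In particular, $\|r_i\|_1\le1/\tau$ and $\|s_i\|_2^2\le C_0d/k$.

Let $T=\{j\in J_2:|r_{ij}|>\theta\}$, which has at most $1/(\tau\theta)$ elements. Apply the claim to $\pm v$ and the vectors $y^\pm$ given on $T$ by
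$$y_j^\pm=\pm\operatorname{sign}(r_{ij})-u_j\mp v_j .$$
The vector $y=(y^+-y^-)/2$ equals $\operatorname{sign}(r_{ij})-v_j$ on $T$, and $\|Py\|_2=o(1)$. Applying (5) to the two resulting points of $G$ gives
$$1\ge\langle b_i,v\rangle+\langle r_i+s_i,(I-P)y\rangle\ge h\|s_i\|_*+(1-\tau)\sum_{j\in T}|r_{ij}|-o(1).$$
Here we used $|\langle r_i,Py\rangle|\le\|Py\|_2/\tau=o(1)$ and $\|s_i\|_2\|y\|_2=o(1)$.

Obtain $J$ from $J_2$ by deleting the coordinates with $\sum_i|r_{ij}|>\rho$. There are at most $k/(\tau\rho)=\eta k$ of them. Restriction to $J$ gives a splitting that satisfies (6).

To compute a splitting, minimize $\|s_i\|_2^2$ subject to $\|r_i\|_1\le1/\tau$ and $b_i|_{J_1}-r_i-s_i\in E^\perp$, for each $i$. Then delete coordinates in the same way. These are rational convex quadratic programs, which can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan 1979). □

**Lemma 6** *Take any splitting, with coordinate set $J^\circ$ and numbers $c_j^\circ$. For $j\in J^\circ$, let $\omega_j$ be the least positive multiple of $\eta$ that is at least $c_j^\circ$. Let $\omega_j=1$ elsewhere. Then* **Face-Descent**$(\omega)$ *does not stall.*

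PROOF. Suppose it stalls, and take a splitting that satisfies (6). By Lemma 4,
$$\sum_{j\in J}|\omega_j-c_j|\le3\eta k+\eta k+o(k)\le5\eta k.\tag{7}$$
Let $\bar\sigma=\frac1k\sum_j\omega_j\sigma_j$. By Lemmas 1 and 2, $\bar\sigma\ge\Psi(u)\ge\varepsilon\bar\omega$.

Partition $J$ into at most $8/\eta^3$ classes according to $\omega_j$, $\lfloor\sigma_j/\eta\rfloor$, and $\lfloor c_j/\eta\rfloor$. For a class $X$, let $\omega_X,\sigma_X,c_X$ be the minima of $\omega_j,\sigma_j,c_j$ on $X$. By (7) and the size of $J$,
$$\sum_X|X|\sigma_Xc_X\ge\sum_{j\in J}\sigma_jc_j-2\eta k\ge(\bar\sigma-10\eta)k .$$
For each $i$, Cauchy–Schwarz gives
$$\sum_X\sigma_X\sqrt{|X|}\,\big\|s_i|_X\big\|_2\le\Big(\sum_X|X|\sigma_X\omega_X\Big)^{1/2}\Big(\sum_X\frac{\sigma_X}{\omega_X}\big\|s_i|_X\big\|_2^2\Big)^{1/2}\le\sqrt{k\bar\sigma}\,\|s_i\|_* .$$
Multiply the inequality of Lemma 3 by $\sigma_X\le1$ and sum over the classes. The error terms total at most $\eta k$, so
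$$(\bar\sigma-11\eta)k\le\frac{\sqrt{k\bar\sigma}}D\sum_i\|s_i\|_* .$$
Since $h\ge(1+\varepsilon)(\bar\omega/\bar\sigma)\sqrt{k\bar\sigma}/D$ and $\bar\omega/\bar\sigma\le1/\varepsilon$, it follows that
$$\frac1k\sum_ih\|s_i\|_*\ge(1+\varepsilon)\bar\omega-22\eta/\varepsilon.\tag{8}$$

For the large entries, we have $m_j\ge\frac54(1-c_j)$ and $\frac54(1-\tau)\ge1+\varepsilon$. Using (7) again,
$$\frac{1-\tau}k\sum_{j\in J}m_j\ge(1+\varepsilon)(1-\bar\omega-8\eta).\tag{9}$$
Adding (8) and (9), the average over $i$ of the left side of (6) is at least $1+\varepsilon-38\eta/\varepsilon\ge1+\varepsilon/2$. This contradicts (6). □

PROOF OF THEOREM 1. Run **Face-Descent** with all weights equal to 1. If it stalls, compute a splitting by Lemma 5, and run it again with the weights of Lemma 6. One of the two runs returns a point $u\in\mathcal B$ on a face of dimension at most $k-d$. Put $z=DA^{-1}u$. For the original matrix,
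$$\|Az\|_\infty\le(1+2\varepsilon)(1+\varepsilon)^4\sqrt{\pi d/2}+1 .$$
Rescaling $\varepsilon$ gives the stated bound.

Each run makes at most $d$ moves. A face has no more facets than $Q$ has inequalities, and they can be listed by linear programming. To optimize over a facet, replace $\psi$ by its concave piecewise linear interpolant with mesh $d^{-2}$. This introduces an error of $O(d^{-4})$ and gives a linear program of polynomial size. Its data do not involve the previous point $u$, so bit lengths do not accumulate. □

## Exchanges with XOR-Bids

Now let each buyer or seller submit several mutually exclusive alternatives, with bundles in $[0,\Delta]^k$. We count rejection as one more alternative. Kothari, Sandholm, and Suri proved that clearing remains NP-Complete if partial acceptance means scaling down a single alternative. We use a different notion, the one behind the Shapley–Folkman lemma. A *mixed matching* gives each bidder a convex combination of his alternatives, and a bidder is *split* if more than one has positive weight. Optimal mixed matchings are found by linear programming.

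**Theorem 4** *Theorem 2 holds for mixed matchings, with split bidders in place of partial bids and with the bound $(1+\varepsilon)\sqrt{\pi d/8}\,\Delta$. The constant is optimal: if $k-1\equiv3\pmod4$ is prime, $d\to\infty$, and $d=k^{o(1)}$, then some exchange requires imbalance $(1-o(1))\sqrt{\pi d/8}\,\Delta$ to attain the optimal surplus with at most $k-d$ split bidders.*

PROOF. As before, pass to a vertex $x'$ with the same excess demand, surplus, and volume. For each bidder, designate one alternative of positive weight as his base. At most $k+2$ other alternatives have positive weight. Give each such alternative $o$ the weight $x_o'+z_o/2$, and let the base take the remainder.

Define $Q$ by non-negativity of all weights and the four preservation equations. Let column $o$ of $A$ be the signed difference between bundle $o$ and its base, divided by $\Delta$. Its entries lie in $[-1,1]$, and the excess demand changes by $(\Delta/2)Az$. If $f$ bidders are split, every face containing $z$ has dimension at least $f-4$. Theorem 1, applied in dimension $k+2$ with $d+6$ in place of $d$, gives the upper bound.

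For the lower bound, take the matrix $H$ of order $k-1$ from Theorem 3 and append a row of ones. The columns $g_1,\dots,g_{k-1}$ of the result are orthogonal to each other and to $\mathbf 1$. Buyer $i$ offers price 1 for either bundle $\frac\Delta2(\mathbf 1\pm g_i)$. There are $k-1$ sellers, each offering $\frac\Delta2\mathbf 1$ at price 0.

The optimal surplus is $k-1$. It requires serving every buyer fully, with weights $1/2\pm z_i$ on his two bundles. The excess demand is then $u=\Delta\sum_iz_ig_i+c\mathbf 1$ for some $c$. At least $d-1$ buyers are not split. Put $\xi_i=2z_i$ for $d-1$ of them, and $\xi_i=0$ otherwise. By (3),
$$\tfrac\Delta2k(d-1)=\Big\langle u,\sum_i\xi_ig_i\Big\rangle\le(1+o(1))\,k\sqrt{2d/\pi}\;\|u\|_\infty .\qquad\square$$

## Conclusions

Under exact balance, a $k$-item exchange may need $k$ partial bids. We showed that a stock of about $0.313\,\Delta\sqrt d$ units per item removes $d$ of them with no loss of surplus or volume, provided $d$ and $k/d$ are large. No smaller constant works throughout this range.

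Our matching lower bound needs $d=k^{o(1)}$. For larger $d=o(k)$, our results place the constant between $1/4$ and $\sqrt{\pi/32}$. We do not determine it when $d$ is proportional to $k$, where the question approaches that of the best constant in Spencer's theorem. Finally, our threshold $C$ grows very quickly as $\varepsilon$ shrinks, and a bound of similar quality for small markets would be useful.

## References

Alon, N. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18:3–15.

Bobkov, S. G. 1997. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25:206–214.

Davenport, H., and Erdős, P. 1952. The distribution of quadratic and higher residues. *Publicationes Mathematicae Debrecen* 2:252–265.

Guo, S.; Fang, E. X.; and Lu, J. 2026. Vector balancing via directional total variation. arXiv:2609.11189.

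Kerdreux, T.; Colin, I.; and d'Aspremont, A. 2017. An approximate Shapley-Folkman theorem. arXiv:1712.08559.

Kothari, A.; Sandholm, T.; and Suri, S. Solving combinatorial exchanges: Optimality via a few partial bids.

Kozlov, M. K.; Tarasov, S. P.; and Khachiyan, L. G. 1979. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady* 20:1108–1111.

Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7:151–160.

Lovett, S., and Meka, R. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44:1573–1582.

Olson, J. E., and Spencer, J. 1978. Balancing families of sets. *Journal of Combinatorial Theory, Series A* 25:29–37.

Paley, R. E. A. C. 1933. On orthogonal matrices. *Journal of Mathematics and Physics* 12:311–320.

Pesenti, L., and Vladu, A. 2023. Discrepancy minimization via regularization. In *Proceedings of SODA*. arXiv:2211.05509.

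Reis, V., and Song, Z. 2026. Three standard deviations suffice while one does not. arXiv:2609.34471.

Rothkopf, M. H.; Pekeč, A.; and Harstad, R. M. 1998. Computationally manageable combinatorial auctions. *Management Science* 44(8):1131–1147.

Spencer, J. 1985. Six standard deviations suffice. *Transactions of the American Mathematical Society* 289:679–706.

Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37:25–38.

Weil, A. 1948. On some exponential sums. *Proceedings of the National Academy of Sciences* 34:204–207.
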